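\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{Approximating Min-Sum Clustering (without Losing Consistency)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that min-sum clustering with outliers can be approximated in polynomial time by an algorithm that itself obeys Kleinberg's consistency and scale-invariance axioms. The algorithm is randomized, but both axioms hold exactly for every outcome of its coins. For every fixed $\eps>0$ and every number $k$ of clusters, it clusters $(1-\eps)n$ of the $n$ points at a constant times the optimal cost of clustering all of them. It also competes against an optimum that clusters only $n'$ points, provided that $n'/k=\Omega_\eps(\log^2 n)$. It then clusters at least $(1-\eps)n'$ points, with ratio $\tilde O(\eps^{-4})$ in metric spaces and $\tilde O(\eps^{-5})$ for squared Euclidean distance. In contrast, an efficient deterministic algorithm that obeys the two axioms and ignores the names of the points cannot achieve even an exponential ratio for the problem with outliers, unless the Almost-Exponential Time Hypothesis fails.
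\end{abstract}

\section{Introduction}

In min-sum $k$-clustering we look for $k$ clusters with the least total distance between points that share a cluster. Banerjee, Ostrovsky and Rabani~\cite{BOR21} showed how to cluster $(1-\eps)n'$ of the $n$ input points at $O(\eps^{-3})$ times the optimal cost of clustering $n'$ points, for arbitrary $k$, both in metric spaces and for squared Euclidean distance. One of their reasons to prefer this objective to $k$-means or $k$-median is Kleinberg's \emph{consistency} axiom~\cite{Kle02,ZB09}: if distances inside the clusters shrink and the other distances grow, the clustering should not change. But this is a property of the exact optimum, which is NP-hard to find. An approximation guarantee does not pass it on to the clustering that is actually computed. We ask whether one polynomial time algorithm can have both the guarantee and the axiom. We show that it can, for all $k$ if $n'=n$, and for all $n'$ if the average cluster size $n'/k$ is at least a constant times $\log^2 n$.

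Kleinberg proved that no clustering function is consistent, scale-invariant and able to output every partition. Subsequent work changed the axioms or the type of output~\cite{CKM18,KDGT26}, or fixed $k$ and classified the known methods~\cite{ZB09,ABL10}. With $k$ fixed, exact min-sum and single linkage are both consistent and scale-invariant. Single linkage is efficient but approximates min-sum poorly. On $n$ almost equally spaced points of a line, with increasing gaps and $k=n/2$, it loses a factor of $\Omega(n^2)$, even if we then delete any $n/4$ points from its clusters.

The algorithmic literature on min-sum clustering has developed separately. There are approximation schemes for small $k$~\cite{FKKR03,KLRSZ24,KLRSZ26}, sampling algorithms~\cite{CS07}, an $O(\log n)$ approximation for metrics~\cite{BFSS15} that improves on~\cite{BCR01}, and the bicriteria algorithm of~\cite{BOR21}. The recent papers~\cite{KLRSZ24,KLRSZ26} also give consistency as a motivation. To our knowledge, none of these algorithms has been shown to be consistent, and no consistent polynomial time algorithm with a constant ratio was known, with or without outliers.

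The difficulty lies in the search for a parameter. It is easy to cluster consistently at a given distance threshold. However, the threshold that yields $k$ clusters, like the Lagrange multiplier in~\cite{BOR21}, must be found from the data. When clusters shrink it moves, and the output moves with it. Estimating it from a discarded sample, as in random sampling auctions~\cite{GHW01}, does not help, because the axiom lets the distances among outliers grow arbitrarily. In the language of mechanism design, we need a rule that is both monotone and non-bossy~\cite{SS81}.

Our algorithm never commits to a threshold. Each time it wants to test a few distances, it builds from fresh sample points a small family of clusters, called a \emph{gauge}, whose radius estimates the right threshold. If the tested distances are shorter than the gauge, it puts them inside clusters and makes the centers of the gauge outliers. If they are longer, it \emph{adds the gauge to the output}. Either way, the shorter side of the comparison can only shrink and the longer side can only grow, so the answer cannot change. A positive answer costs a few outliers and a negative answer costs a few clusters. We arrange the computation so that only a constant number of answers are negative.

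Several ingredients are borrowed. Optimizing exactly over a restricted family of solutions is the maximal-in-range principle~\cite{NR07}. A gauge estimates a number of clusters by a sum of reciprocal sizes, as in~\cite{CRT05}. The main loop is a sampled and batched form of the greedy algorithm for $k$-center with outliers~\cite{CKMN01}.

The coins of our algorithm give different roles to different points. We prove that some such asymmetry is needed: a consistent, scale-invariant function that ignores the names of the points and approximates min-sum with outliers can detect dense subgraphs. Two limitations of our algorithms should be noted. Their dependence on $\eps$ is worse than in~\cite{BOR21}. Also, when $n'/k$ is below the $\log^2 n$ threshold we handle only $n'=n$, with a constant that is exponential in $1/\eps$.

Section~\ref{sec:def} sets up the notation. Section~\ref{sec:alg} presents the algorithm and the main results, Theorems~\ref{thm:main} and~\ref{thm:allk}. Section~\ref{sec:proofs} contains the analysis, and Section~\ref{sec:lower} the lower bound.

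\section{Definitions and Preliminary Claims}\label{sec:def}

Let $X$ be a set of $n$ points. As in~\cite{Kle02}, a \emph{distance function} $d$ gives a positive value to each unordered pair of distinct points. It need not be a metric. We put $d(x,x)=0$ and $B(x,r)=\{y:d(x,y)\le r\}$. A \emph{clustering} $\Gamma$ is a family of at most $k$ disjoint nonempty subsets of $X$. The remaining points are \emph{outliers}. A pair is \emph{inner} if it lies in one cluster, and \emph{outer} otherwise. In particular, every pair that contains an outlier is outer.

We call $d'$ a \emph{$\Gamma$-transformation} of $d$ if $d'\le d$ on inner pairs and $d'\ge d$ on outer pairs. A function $F$ from distance functions to clusterings is \emph{consistent} if $F(d')=F(d)$ for every $F(d)$-transformation $d'$ of $d$. It is \emph{scale-invariant} if $F(cd)=F(d)$ for all $c>0$. A randomized algorithm \emph{obeys the axioms} if it computes a consistent, scale-invariant function for every fixing of its coins. We prove the axioms on all distance functions, and the cost guarantees on metrics.

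Fix $p\in\{1,2\}$. The cost of a clustering is the sum of $d(x,y)^p$ over its inner pairs. Thus $p=1$ is the metric case, and $p=2$ includes squared Euclidean distance. Let $\opt$ be the least cost of a clustering of $n'$ points, and let $s=n'/k$. We assume $k<n'$, since otherwise any fixed $n'$ singletons are optimal. With outliers available, it suffices to control sizes and diameters.

\begin{lemma}\label{lm:ref}
Let $d$ be a metric, let $\eta\in(0,1)$, and put $r_\eta=2\left(2\opt/(\eta^2sn')\right)^{1/p}$.
\begin{enumerate}
\item There are $k$ disjoint, possibly empty sets of diameter at most $r_\eta$ whose total size is in $[(1-2\eta)n',n']$.
\item A clustering of at most $n'$ points into clusters of size at most $c_1s$ and diameter at most $c_2r_\eta$ costs at most $c_1(2c_2)^p\eta^{-2}\opt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete the optimal clusters of size below $\eta s$, losing at most $\eta n'$ points. By averaging, each remaining cluster $Y$ has a point $c_Y$ with $\sum_{x\in Y}d(x,c_Y)^p\le 2\cost(Y)/|Y|$. These sums total at most $2\opt/(\eta s)$, so at most $\eta n'$ points are farther than $r_\eta/2$ from their $c_Y$. Delete them too. For the second assertion, there are at most $c_1sn'/2$ inner pairs.
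\end{proof}

Order the pairs by increasing $d$, breaking ties in a fixed way. For distinct sets of pairs, write $E\prec E'$ if the last pair of $E\triangle E'$ is in $E'$. Equivalently, compare total weights, where the $j$-th pair weighs $2^j$. The \emph{first} member of a family is its $\prec$-minimum. It also minimizes the \emph{length} $\len(E)=\max_{e\in E}d(e)$.

\begin{lemma}\label{lm:order}
Let $d'$ be a $\Gamma$-transformation of $d$. An inner pair that precedes an outer pair under $d$ does so under $d'$. If $E$ is the first member of a family under $d$, the pairs of $E$ are inner, and all other pairs used by the family are outer, then $E$ is first under $d'$.
\end{lemma}

\begin{proof}
The first assertion is immediate. For another member $E'$, some pair of $E'\setminus E$ follows all of $E\setminus E'$ under $d$. By the first assertion this remains true under $d'$.
\end{proof}

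A \emph{star} is the set of pairs that join a \emph{root} to some \emph{leaves}. We also view it as the cluster of these points. Given disjoint sets of roots and leaves, an \emph{assignment} of capacity $L$ is a union of vertex-disjoint stars with at most $L$ leaves each. The first assignment with a given number of pairs can be found in polynomial time by minimum cost flow.

\section{The Algorithm}\label{sec:alg}

Fix $\eps,\delta\in(0,\frac12)$. Let $1/\eta$ be an integer that is a sufficiently large absolute constant times $1/\eps$. Assume for now that $s\ge C\log^2n$, where $C=C(\eps,\delta)$ is sufficiently large. Put
\begin{gather*}
W=\eta^{-2},\qquad \nu=\eta^3,\qquad a=\nu^{-1}\lceil\nu\eta s\rceil,\qquad L=Wa,\qquad \kappa=\lceil4+4\eta^{-1}\ln W\rceil,\\
\gamma=\eta/4,\qquad\theta=1-\gamma,\qquad H=W(1+1/\nu),\qquad q=\lceil C_0W\gamma^{-3}\ln(2k/\delta)\rceil,
\end{gather*}
where $C_0$ is a large absolute constant. Cluster sizes will be measured in units of $a\in[\eta s,2\eta s]$, up to $L\in[s/\eta,2s/\eta]$. At most $H$ gauges will enter the output, each with at most $q$ clusters.

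If $Hq>\eta^3k$, then $k$ is bounded in terms of $\eps$ and $\delta$, and we run procedure \textsc{FewClusters}. It makes each point a root independently with probability $\eta/2$, and a leaf otherwise. Among the assignments of capacity $L$ that have $\lceil(1-5\eta)n'\rceil$ pairs and use at most $k$ roots, it finds the first, by enumerating the roots used. It outputs the stars of this assignment, or nothing if there is none.

If $Hq\le\eta^3k$, we run procedure \textsc{SeedAndGrow}. We describe its gauges first. Put
\[
m=(1-4\eta)n',\qquad K=kL+n',\qquad \lambda=\frac{\eta}{2Hq},\qquad\pi=\frac{\gamma}{n'}.
\]
Each point independently joins at most one of the following sets. It joins each \emph{slice} $S_{h,g}$, for $h\in[H]$ and $g\in[q]$, with probability $\lambda$. It joins each set $R_{i,g}$, for $i\in[2k]$ and $g\in[q]$, with probability $\pi$. These probabilities sum to at most $\eta$. Points that join a set are \emph{reserved}, and the rest form the initial \emph{pool} $P_1$.

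Let $\ell\in\{1,2\}$ and $\phi=\theta^{2\ell-1}$. An \emph{$(i,h)$-gauge of level $\ell$} is a union of stars, at most one for each $g\in[q]$, that satisfies the following conditions.
\begin{itemize}
\item The star for $g$ has a root in $R_{i,g}$, a weight $w_g\in[W]$, and exactly $\lceil\lambda\phi L/w_g\rceil$ leaves, all in $S_{h,g}$.
\item There are at least $\phi q\pi m$ stars, and their weights sum to at most $q\pi K/\phi$.
\end{itemize}
Different values of $g$ use disjoint points. So we can find the first gauge by computing the first star for each $g$ and each weight, and running a dynamic program over the number of stars and their total weight.

All decisions are made in \emph{contests}. A contest is given a family of sets of pairs, a level $\ell$, and a factor $c$. Suppose that it is the $i$-th contest, and that $h-1$ earlier contests were lost. Let $E$ be the first member of the family, and let $G$ be the first $(i,h)$-gauge of level $\ell$, with $\len(G)=\infty$ if there is none. The contest is \emph{won} if $E$ exists and $\len(E)\le c\cdot\len(G)$. Otherwise it is \emph{lost}, and the stars of $G$, if any, become output clusters that are never changed.

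The procedure runs in stages $t=1,\dots,W$, with target sizes $\sigma_t=(W-t+1)a$. Over the whole execution it may open $k'=k-Hq$ \emph{seeds}, and it may attach to them $\lfloor(1-\eta)n'/b\rfloor$ \emph{blocks} of $b=\lceil\nu n'\rceil$ points each. For every stage, every point has independent coins numbered $0,1,\dots,k$. Coin $0$ shows heads with probability $\nu$, and each other coin with probability $\nu/k$. Let $T_t$ be the set of points of the pool $P_t$ whose coin $0$ shows heads. For $j\ge1$, the \emph{candidates} of round $j$ are the points of $P_t$ whose first heads is coin $j$. Points of $P_t$ with no heads are \emph{safe}. A stage has two phases.
\begin{itemize}
\item \emph{Seeding.} In round $j=1,2,\dots$, hold a contest of level $2$ and factor $\kappa$. Its family consists of the stars rooted at a candidate of round $j$ with exactly $\nu\sigma_t$ leaves, all of them unused points of $T_t$. If it is won, the first star is opened as a seed. The phase ends when a contest is lost or $k'$ seeds have been opened in total.
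\item \emph{Growth.} Let $j$ run from the number of blocks still available down to $1$. Hold a contest of level $1$ and factor $2\kappa$. Its family consists of the assignments of capacity $L$ with exactly $jb$ pairs, between the roots of this stage's seeds and the safe points. As soon as a contest is won, let $M_t$ be its first assignment, add the leaves of $M_t$ to the clusters of their roots, and end the phase. If none is won, put $M_t=\emptyset$.
\end{itemize}
The next pool $P_{t+1}$ consists of the safe points not assigned by $M_t$. The procedure ends after stage $W$, or after the stage in which the $k'$-th seed is opened.

\begin{lemma}\label{lm:budget}
\textsc{SeedAndGrow} holds at most $2k$ contests and loses at most $H$. It outputs at most $k$ clusters, of size at most $3L$ each and at most $n'$ in total.
\end{lemma}

\begin{proof}
Each stage loses at most $1+1/\nu$ contests, and at most $k'+W$ contests are won overall. There are at most $k'+Hq=k$ clusters, each of size at most $1+\nu L+L$. The blocks hold at most $(1-\eta)n'$ points. The seeds and gauges hold at most $k(1+\nu L)+Hq(1+L)\le6\eta^2n'\le\eta n'$.
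\end{proof}

\begin{theorem}\label{thm:main}
For all $\eps,\delta\in(0,\frac12)$ there are a constant $C$ and a randomized polynomial time algorithm with the following properties whenever $n\ge n'\ge Ck\log^2n$. The algorithm obeys the axioms. On every metric, with probability at least $1-\delta$, it clusters between $(1-\eps)n'$ and $n'$ points into at most $k$ clusters at cost
\[
O\left(\eps^{-3-p}\log^p(1/\eps)\right)\cdot\opt.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:grow} or Lemma~\ref{lm:few} below, according to the procedure used.
\end{proof}

When $n'=n$, we handle smaller $s$ by a third procedure, \textsc{Linkage}, which has its own parameters:
\[
\xi=\eps\delta/20,\qquad\zeta=e^{-1/\xi},\qquad\mu=1-e^{-1/(\xi s)},\qquad L_0=\lceil16/(\xi\zeta)\rceil,\qquad L_1=\lceil1/(\xi\mu)\rceil.
\]
Put each point in a sample $S$ independently with probability $\mu$. If $|S|>2k/\xi$, output nothing. Otherwise start from the singletons of $S$ and scan the pairs of $S$ in order. Merge the two components that a pair connects if their total size is at most $L_0$, and stop once there are at most $k$ components. Make the lowest-numbered point of each component its root. Finally, attach $\max\{0,\lceil(1-\eps)n\rceil-|S|\}$ points of $X\setminus S$ to these roots by the first assignment of capacity $L_0L_1$, if one exists.

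\begin{theorem}\label{thm:allk}
For all $\eps,\delta\in(0,\frac12)$ there is a randomized polynomial time algorithm with the following properties for $n'=n$ and every $k$. The algorithm obeys the axioms. On every metric, with probability at least $1-\delta$, it clusters at least $(1-\eps)n$ points into at most $k$ clusters at cost $\exp(O(1/(\eps\delta)))\cdot\opt$.
\end{theorem}

\begin{proof}
If $n\ge Ck\log^2n$, use Theorem~\ref{thm:main}. Otherwise, either $k$ is large enough for Lemma~\ref{lm:linkage} below, or $n$ is bounded by a constant. In the last case output an optimal clustering, breaking ties by a fixed order. This is consistent, since a $\Gamma$-transformation cannot decrease $\cost(\Gamma')-\cost(\Gamma)$ for any $\Gamma'$.
\end{proof}

\section{Proofs}\label{sec:proofs}

All three procedures access $d$ only by comparing a distance with a constant multiple of another, so they are scale-invariant. (The comparisons can be carried out on squared distances.) Most of this section concerns the main procedure.

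\begin{theorem}\label{thm:grow}
\textsc{SeedAndGrow} obeys the axioms. On every metric, with probability at least $1-\delta$, it clusters $(1-O(\eta))n'$ points at cost $O(\kappa^p\eta^{-3})\cdot\opt$. The hidden constants are absolute.
\end{theorem}

\begin{lemma}\label{lm:consistent}
For every fixing of the coins, \textsc{SeedAndGrow} is consistent.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the output on $d$, and let $d'$ be a $\Gamma$-transformation. We show by induction that each contest has the same result in the two executions and adds the same pairs. By the induction hypothesis it has the same family and the same possible gauges.

Suppose that contest $i$ is won on $d$. The pairs of $E$ are inner, and we claim that all other pairs in the family are outer. In a seeding round, the other candidates become outliers, and the chosen root never receives another point of $T_t$. In a growth phase, the roots receive no points after those of $M_t$. By Lemma~\ref{lm:order}, $E$ is still first under $d'$, and its length has not increased. The points of $\bigcup_gR_{i,g}$ are outliers, so no gauge has become shorter. The contest is won again.

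Suppose that contest $i$ is lost on $d$. If $G$ exists, its stars are final clusters with one root each. So its pairs are inner and all other pairs of all $(i,h)$-gauges are outer. Thus $G$ is still first, and its length has not increased. It remains to show that if $E$ exists, then every member of the family has $d'$-length at least the $d$-length of $E$. In a seeding round this holds because all the candidates become outliers.

In a growth phase, the inner pairs between roots and safe points are exactly those of $M_t$, and $|M_t|<|E|$. Let $f$ be the last pair of $E$ under $d$. Some subset of $E\setminus\{f\}$ is an assignment of size $|M_t|$, so all pairs of $M_t$ precede $f$. As $E$ is first, every member of its family contains $f$ or a later pair. That pair is outer, so its $d'$-length is at least $d(f)$.
\end{proof}

From now on $d$ is a metric. The following quantity is what a gauge measures. Call $r$ \emph{$\psi$-feasible} if there are $A\subseteq X$ and $w:A\to[W]$ such that
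\[
|A|\ge\psi m,\qquad\sum_{x\in A}w(x)\le K/\psi,\qquad|B(x,r)|\ge\psi L/w(x)\ \text{ for all }x\in A.
\]
For $\ell=0,1,2$, let $\rho_\ell$ be the least $\theta^{2\ell}$-feasible radius. These radii do not depend on the coins. They are positive because the balls must hold at least $a/2>1$ points, and $\rho_2\le\rho_1\le\rho_0$.

\begin{lemma}\label{lm:cells}
We have $\rho_0\le r_\eta$. Moreover, there are at most $k$ disjoint sets of diameter at most $\kappa\rho_2$ whose total size is in $[(1-9\eta)n',n']$.
\end{lemma}

\begin{proof}
Among the sets of Lemma~\ref{lm:ref}, those of size at least $a$ hold at least $m$ points. Give each point of such a set $O$ the weight $\lceil L/|O|\rceil\le W$. The total weight is at most $kL+n'$, so $r_\eta$ is $1$-feasible.

Now let $A,w$ witness that $r=\rho_2$ is $\psi$-feasible, where $\psi=\theta^4\ge1-\eta$. Put $\beta(x)=-(2r/\eta)\ln w(x)$. Scan $A$ by non-increasing $\beta$, and make $x$ a center unless an earlier center $c$ has $\beta(c)-d(c,x)\ge\beta(x)-2r$. Distinct centers are more than $2r$ apart, so in either order they satisfy
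\[
\beta(c)-d(c,x)<\beta(x)-2r.
\]
Put each point $y$ that is in $A$, or within distance $r$ of a center, in the \emph{cell} of a center $x$ that maximizes $\beta(x)-d(x,y)$. By the last inequality and the triangle inequality, the cell of $x$ contains $B(x,r)$.

If $y\in A$ is in the cell of $x$, then $\beta(x)-d(x,y)\ge\beta(y)-2r$. This gives $d(x,y)\le2r+(2r/\eta)\ln W$, so cells have diameter at most $\kappa r$. It also gives $w(x)\le e^\eta w(y)$, so the cell has at least $(1-\eta)\psi L/w(y)$ points. Since $K\le(1+\eta)kL$,
\[
\sum_{\text{cells }Q}\frac{|A\cap Q|}{|Q|}\le\frac{K}{(1-\eta)\psi^2L}\le\frac{k}{(1-\eta)^4}.
\]
Selecting each cell to the extent $(1-\eta)^4|A\cap Q|/|Q|\le1$ therefore uses at most $k$ cells and covers $(1-\eta)^4|A|\ge(1-9\eta)n'$ points. The $k$ largest cells cover at least as many. Remove points if they cover more than $n'$.
\end{proof}

\begin{lemma}\label{lm:gauge}
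With probability at least $1-\delta/2$, for all $i,h,\ell$ the first $(i,h)$-gauge of level $\ell$ exists and has length in $[\rho_\ell,\rho_{\ell-1}]$.
\end{lemma}

\begin{proof}
There are at most $n^2$ balls and at most $n$ slices, and $\gamma^2\lambda a$ exceeds any desired multiple of $\log n$ if $C$ is large. By Chernoff's bound, with probability at least $1-\delta/4$, every ball $B$ and slice $S$ satisfy
\begin{equation}\label{eq:slice}
|B\cap S|\le(\lambda/\theta)\max\{|B|,a/4\},\qquad\text{and}\qquad|B\cap S|\ge\theta\lambda|B|\ \text{ if }|B|\ge a/2.
\end{equation}
Fix $i$ and $\ell$, and put $R=\bigcup_gR_{i,g}$. We use four concentration estimates that involve only the sets $R_{i,g}$. Each fails with probability $\exp(-\Omega(\gamma^3q/W))$, since the summands are at most $W$ and $q\pi K\ge q\pi m\ge q\gamma/2$. By the choice of $q$, they hold for all $i,\ell$ with probability at least $1-\delta/4$.

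For the upper bound, let $A,w$ witness that $\rho_{\ell-1}$ is $(\phi/\theta)$-feasible, with $|A|=\lceil\phi m/\theta\rceil\le n'$. Each $R_{i,g}$ meets $A$ with probability at least
\[
\pi|A|(1-\pi|A|/2)\ge(1+\gamma/2)\phi\pi m.
\]
These events are negatively associated, so Chernoff's bound applies to them~\cite{DR98}. Our first estimate is that at least $\phi q\pi m$ of them occur. The weight of $A\cap R$ has mean at most $\theta q\pi K/\phi$, and our second estimate is that it is at most $q\pi K/\phi$. Choose a root $x$ in each nonempty $A\cap R_{i,g}$. By~\eqref{eq:slice}, every slice has at least $\lambda\phi L/w(x)$ points in $B(x,\rho_{\ell-1})$. This gives a gauge of length at most $\rho_{\ell-1}$ for every $h$.

For the lower bound, let $r$ be the largest value of $d$ below $\rho_\ell$, possibly $0$. Put $w(x)=\lceil\theta\phi L/|B(x,r)|\rceil$, and call $x$ \emph{eligible} if $w(x)\le W$. Suppose that a gauge has length at most $r$. By~\eqref{eq:slice}, its root $x$ of weight $w_g$ satisfies $\max\{|B(x,r)|,a/4\}\ge\theta\phi L/w_g\ge a/2$. Hence $w(x)\le w_g$, and $x$ is eligible.

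Let $A$ consist of the $\lceil\theta\phi m\rceil$ lightest eligible points, or all of them if there are fewer. The mean of $|A\cap R|$ is at most $(1-\gamma/2)\phi q\pi m$, and our third estimate is $|A\cap R|<\phi q\pi m$. The gauge thus has more than $|A\cap R|$ roots. If $A$ contains all eligible points, this is a contradiction. Otherwise $A$ weighs more than $K/(\theta\phi)$, because $r$ is not $\theta\phi$-feasible. Our fourth estimate, for this case, is that $A\cap R$ weighs more than $q\pi K/\phi$. But $A\cap R$ consists of the lightest eligible points of $R$, so the gauge weighs at least as much, again a contradiction.
\end{proof}

Fix the sets given by Lemma~\ref{lm:cells}, and call them \emph{reference sets}. Put $u=\kappa\rho_1$. Reference sets have diameter at most $u$. Under the event of Lemma~\ref{lm:gauge}, seeds have length at most $u$.

\begin{lemma}\label{lm:samples}
With probability at least $1-\delta/2$, the following assertions hold for all stages $t$.
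\begin{enumerate}
\item At most $4\eta n'$ points of reference sets are reserved or have a coin that shows heads in some stage.
\item Every reference set $O$ satisfies $|O\cap P_t|\le\max\{a,(1+2\eta)|O\cap T_t|/\nu\}$.
\item Let $U$ be the intersection of $P_t$ with any union of $N\ge1$ balls of radius $u$. If $|U\cap T_t|\ge\nu Na$, then $U$ has at least $(1-3\eta)|U\cap T_t|/\nu$ safe points.
\item In any seeding round, call a reference set \emph{rich} if it contains at least $\nu\sigma_t$ unused points of $T_t$. If no candidate lies in a rich set, then the rich sets contain fewer than $\nu n'$ safe points.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first assertion, each point is counted independently with probability at most $\eta+2\nu W=3\eta$, so Chernoff's bound applies. For the others, condition on the execution before stage $t$. The second fails for a given $O$ with probability $\exp(-\Omega(\eta^2\nu a))$.

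For the third, fix the $N$ balls. If $|U|<Na/2$, the hypothesis has probability $\exp(-\Omega(\nu Na))$. Otherwise, except with probability $2\exp(-\Omega(\eta^2\nu Na))$, we have $|U\cap T_t|\le(1+\eta)\nu|U|$ and at least $(1-2\eta)|U|$ points of $U$ are safe. There are at most $n^N$ choices of balls.

For the fourth, condition also on the coins numbered below the current round. This determines the rich sets. If they contain at least $\nu n'$ points of $P_t$ with no heads so far, then they contain no candidate with probability at most $\exp(-\nu^2s)$. As $s\ge C\log^2n$, a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Consistency is Lemma~\ref{lm:consistent}. Assume the events of Lemmas~\ref{lm:gauge} and~\ref{lm:samples}. Every clustered point is within $2\kappa\rho_0\le2\kappa r_\eta$ of its root. The cost bound follows from Lemmas~\ref{lm:ref} and~\ref{lm:budget}. It remains to count the clustered points. If all blocks are used, there are at least $(1-\eta)n'-b\ge(1-2\eta)n'$. So assume that they are not, and let $\tau$ be the last stage.

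First, we complete each $M_t$ to a maximal assignment. The contest for $|M_t|+b$ pairs was held and lost, so no assignment of that size has length at most $2u$. Consider two initial segments of the order on pairs: the pairs of length at most $2u$, and the pairs up to the last pair of $M_t$ (none if $M_t=\emptyset$). The second segment contains no assignment larger than $M_t$, since deleting the last pairs of such an assignment would give one that precedes $M_t$. Extend $M_t$ to a maximal assignment $M_t^*$ within the longer segment. Then $|M_t^*|<|M_t|+b$, and so
\begin{equation}\label{eq:complete}
\sum_t|M_t^*|\le\sum_t|M_t|+2\eta n'\le2n'.
\end{equation}
Call the root of a seed of stage $t$ \emph{full} if it has $L$ leaves in $M_t^*$. Let $F_t$ and $N_t$ count the full and non-full roots. By maximality, $M_t^*$ assigns every safe point within $2u$ of a non-full root.

Let $U_t$ be the set of points of $P_t$ within $u$ of a non-full root. It contains the $N_t\nu\sigma_t$ leaves of their seeds, so by Lemma~\ref{lm:samples}(3) it has at least $(1-3\eta)N_t\sigma_t$ safe points. From~\eqref{eq:complete} and $\sigma_1=L\ge s/\eta$ we get
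\begin{equation}\label{eq:counts}
\sum_tF_t\le2\eta k,\qquad\sum_tN_t\sigma_t\le4n',\qquad N_1\le4\eta k.
\end{equation}

Next, say that a reference set is \emph{reached} in the first stage $t$ in which it meets $U_t$. All its safe points are then assigned by $M_t^*$. Let $Z_t$ be the number of points of $P_t$ in the sets reached in stage $t$, and let $Z_\infty$ be the number of points of $P_\tau$ in the sets that are never reached. The leaves of $M_t^*$ include three disjoint groups:
\begin{itemize}
\item the leaves of $M_t$ in reference sets not reached by the end of stage $t$;
\item the safe points of the sets reached in stage $t$;
\item the other safe points of $U_t$, whose number is $D_t\ge\max\{0,(1-3\eta)N_t\sigma_t-Z_t\}$.
\end{itemize}
Each point of a reference set is counted in Lemma~\ref{lm:samples}(1), or is counted in $Z_\infty$, or belongs to one of the first two groups in some stage. Hence
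\begin{equation}\label{eq:cover}
\sum_t|M_t^*|\ge(1-13\eta)n'+\sum_tD_t-Z_\infty.
\end{equation}

We now bound the sizes of the sets not yet reached. Let $2\le t\le\tau$, and let $\mathcal O$ be any family of reference sets not reached before stage $t$. The seeding phase of stage $t-1$ ended with a lost contest. A candidate in a rich set would have offered a star of length at most $\kappa\rho_2$ and won it. By Lemma~\ref{lm:samples}(4), the sets that were rich in that round contain fewer than $\nu n'$ points of $P_t$. Every other $O\in\mathcal O$ had fewer than $\nu\sigma_{t-1}$ unused points of $T_{t-1}$. Its used points lie in seeds of full roots, since $O$ misses $U_{t-1}$, and these seeds have $F_{t-1}\nu\sigma_{t-1}$ leaves in all. Since $\sigma_{t-1}=\sigma_t+a\le2\sigma_t$, Lemma~\ref{lm:samples}(2) gives
\begin{equation}\label{eq:left}
\sum_{O\in\mathcal O}|O\cap P_t|\le(1+2\eta)\bigl(|\mathcal O|(\sigma_t+a)+2F_{t-1}\sigma_t\bigr)+\nu n'.
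\end{equation}

Finally, put $\sigma=\sigma_\tau$ and $N=\sum_{t\ge2}N_t$. If $k'$ seeds were opened, then~\eqref{eq:counts} gives $N\ge(1-7\eta)k$, and therefore $\tau\ge2$ and $k\sigma\le8n'$. Otherwise $\tau=W$ and $k\sigma=ka\le2\eta n'$. In both cases $\tau\ge2$, $k\sigma=O(n')$ and $(k-N)\sigma=O(\eta n')$. Apply~\eqref{eq:left} to the sets reached in each stage $t\ge2$, and with $t=\tau$ to the sets never reached. These families have at most $k$ members together, so
\[
Z_\infty+\sum_{t\ge2}\frac{\sigma}{\sigma_t}Z_t\le(1+2\eta)\Bigl(k(\sigma+a)+4\sigma\sum_tF_t\Bigr)+W\nu n'\le k\sigma+O(\eta n').
\]
As $D_t\ge0$ and $\sigma\le\sigma_t$, it follows that
\[
\sum_tD_t-Z_\infty\ge\sum_{t\ge2}\frac{\sigma}{\sigma_t}D_t-Z_\infty\ge(1-3\eta)N\sigma-k\sigma-O(\eta n')\ge-O(\eta n').
\]
By~\eqref{eq:complete} and~\eqref{eq:cover}, $\sum_t|M_t|\ge(1-O(\eta))n'$.
\end{proof}

We turn to the two simpler procedures.

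\begin{lemma}\label{lm:few}
\textsc{FewClusters} obeys the axioms. On every metric, with probability at least $1-\delta$, it clusters between $(1-5\eta)n'$ and $n'$ points at cost $O(\eta^{-3})\cdot\opt$.
\end{lemma}

\begin{proof}
Each cluster has one root, so all unchosen root--leaf pairs are outer, and Lemma~\ref{lm:order} gives consistency. Split the sets of Lemma~\ref{lm:ref} into at most $k+n'/L\le(1+\eta)k$ pieces of size at most $L$. Keep the $k$ largest, and delete those of size below $\eta s$. At least $(1-4\eta)n'$ points remain. By Chernoff's bound, with probability at least $1-\delta$ each remaining piece has a root and at most $\eta n'$ of their points are roots. So there is an allowed assignment of length at most $r_\eta$. The output has at most $\lceil(1-5\eta)n'\rceil+k\le n'$ points, and Lemma~\ref{lm:ref} bounds its cost.
\end{proof}

\begin{lemma}\label{lm:linkage}
Let $n'=n$, and let $k$ be sufficiently large in terms of $\eps$ and $\delta$. Then \textsc{Linkage} has the properties stated in Theorem~\ref{thm:allk}.
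\end{lemma}

\begin{proof}
Suppose that $|S|\le2k/\xi$, as otherwise the output does not depend on $d$. Call a component \emph{small} if it has at most $L_0/2$ points. At most $2|S|/L_0\le\zeta k/4$ components are not small, and no scanned pair connects two distinct small components. So the scan always gets down to $k$ components.

Let $\Gamma$ be the output on $d$, let $\Pi$ be its partition of $S$, and let $d'$ be a $\Gamma$-transformation. If $|S|\le k$, neither scan merges anything. Otherwise, suppose that the scan on $d'$ merges along an outer pair, and let $e$ be the first such pair. Until then no inner pair is rejected for size, because all components lie inside parts of $\Pi$. Since the scan has not stopped, $e$ precedes under $d'$ some pair that caused a merge on $d$. By Lemma~\ref{lm:order} it also precedes that pair under $d$. So the scan on $d$ reached $e$ and rejected it. The two components involved were spanned by inner pairs that precede $e$ under $d$, hence also under $d'$. Thus $e$ is rejected on $d'$ too, a contradiction. The scan on $d'$ therefore ends with a refinement of $\Pi$ into $k$ parts, which is $\Pi$ itself. The roots are the same, and by Lemma~\ref{lm:order} so is the assignment.

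For the guarantee, take the $k$ sets of Lemma~\ref{lm:ref} with parameter $1/L_0$, and put $r=r_{1/L_0}$. The sample misses a set $O$ with probability $e^{-|O|/(\xi s)}$. By convexity it misses at least $\zeta k$ sets in expectation. As $\mu\le1/(\xi s)$, it has in expectation at most $k/\xi$ points, and at most $\zeta k/8$ points outside the sets. For large $k$, with probability at least $1-\delta/2$, it misses at least $\zeta k/2$ sets, has at most $2k/\xi$ points, and has at most $\zeta k/4$ points outside the sets. Once all pairs of length at most $r$ are scanned, each set meets at most one small component. There are then at most $(1-\zeta/2)k+\zeta k/4+\zeta k/4=k$ components. So all merges use pairs of length at most $r$.

Call a set $O$ \emph{bad} if $|O|>L_1|O\cap S|$. A set of size at most $L_1$ is bad only if it is missed, and $|O|e^{-|O|/(\xi s)}\le\xi s$. By Chebyshev's inequality, a larger set is bad with probability at most $4/(\mu|O|)\le4\xi$. The bad sets thus hold at most $5\xi n$ points in expectation, and at most $\eps n/2$ with probability at least $1-\delta/2$. The other sets then hold at least $(1-\eps)n$ points. Distribute the unsampled points of each of these sets among its sampled points, at most $L_1$ to each, and pass them on to the corresponding roots. This gives a large enough assignment of capacity $L_0L_1$ and length at most $L_0r$. Since $1/\mu\le1+\xi s$, we have $L_1\le3s/\xi$. By Lemma~\ref{lm:ref}, the cost is $O(L_0^{3+p}/\xi)\cdot\opt=\exp(O(1/\xi))\cdot\opt$.
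\end{proof}

\section{The Lower Bound}\label{sec:lower}

Call $F$ \emph{symmetric} if it commutes with permutations of $X$ whenever all distances are distinct. This is a weak form of isomorphism invariance~\cite{ABL10}. After a random renaming of the points our algorithms are symmetric in distribution, but not for fixed coins. For $k=1$ the exact optimum, with ties broken by $\prec$, is symmetric and obeys the axioms. We show that efficient approximations are unlikely to share this property. The proof uses the axioms on all distance functions, including those that are not metrics.

\begin{theorem}\label{thm:lower}
Let $\alpha=2^{n^{O(1)}}$. Suppose that a deterministic polynomial time algorithm computes, for $k=1$ and all $n,n'$, a symmetric, consistent, scale-invariant function $F$. Suppose that on every ultrametric it clusters between $n'/2$ and $n'$ points at cost at most $\alpha\cdot\opt$. Then graphs with an $n'$-clique can be distinguished in polynomial time from graphs in which every $n'$ vertices span at most $(n')^2/20000$ edges.
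\end{theorem}

Ultrametrics embed isometrically in Euclidean space, so both cost models are covered. The Almost-Exponential Time Hypothesis states that 3SAT on $N$ variables has no $O(2^{N^{1-c}})$ time algorithm for any $c>0$. Under this hypothesis, Manurangsi~\cite[Theorem 1]{Man26} proves that no polynomial time algorithm distinguishes $N$-vertex graphs with an $n'$-clique from those whose $n'$-vertex subgraphs all have density at most $2^{-\sqrt{\log N}}$. The hypothesis therefore rules out the algorithm in Theorem~\ref{thm:lower}.

We may assume that $n'$ is large. We identify $F(d)$ with its set of clustered points. The first assertion below is Kleinberg's antichain argument~\cite{Kle02}.

\begin{lemma}\label{lm:sym}
The function $F$ has the following properties.
\begin{enumerate}
\item All its outputs have the same size $c\in[n'/2,n']$.
\item Let $F(d)=Y$ and $F(\tilde d)=Z$. If $\tilde d\le d$ on the pairs that are inner only for $Y$, and $d\le\tilde d$ on the pairs that are inner only for $Z$, then $Y=Z$.
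\item Let $F(d)=Y$, $z\in Y$ and $v\notin Y$. No involution $\iota$ of $Y\setminus\{z\}$ has $d(v,x)<d(z,\iota x)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
An arbitrarily small transformation makes all distances distinct. So by symmetry, if one set is an output then so is every set of its size. If two sizes occur, there are outputs $Y\subsetneq Z$. Put distance $1$ inside $Y$, $T$ on the other pairs inside $Z$, and $T^2$ elsewhere. For large $T$, the axioms force the output to be both $Y$ and $Z$, a contradiction.

For the second assertion, take $\min\{d,\tilde d\}$ on pairs inside $Y$ or inside $Z$, and $\max\{d,\tilde d\}$ elsewhere. This is both a $Y$-transformation of $d$ and a $Z$-transformation of $\tilde d$.

For the third, we may assume that the distances are distinct. Obtain $\tilde d$ from $d$ by applying $\iota$ and exchanging $z$ with $v$. By symmetry, $F(\tilde d)=(Y\setminus\{z\})\cup\{v\}$. For $x\in Y\setminus\{z\}$ we have $\tilde d(z,x)=d(v,\iota x)<d(z,x)$ and $d(v,x)<d(z,\iota x)=\tilde d(v,x)$, contrary to the second assertion.
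\end{proof}

Partition $X$ into $V$ and $R$, with $|R|=n'<|V|$, and put $M=\alpha n^2$. Call $d$ \emph{admissible} if it equals $M$ inside $R$ and $M^2$ between $R$ and $V$, and each pair inside $V$ is either \emph{short} (at most $1$) or \emph{long} (more than $M^2$). If $d$ is admissible and $F(d)\subseteq V$, we say that the graph of short pairs on $F(d)$ is \emph{selected}.

\begin{lemma}\label{lm:selected}
The following assertions hold.
\begin{enumerate}
\item If $d$ is admissible, then $F(d)\subseteq R$ or $F(d)\subseteq V$. The latter holds if the short pairs contain an $n'$-clique.
\item Every selected graph is connected.
\item Add a vertex of $V$ with arbitrary edges to a selected graph, and then delete any vertex of minimum degree. The resulting graph is selected.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=F(d)$. For the first two assertions, we exhibit in each forbidden case a $Y$-transformation that is an ultrametric on which $Y$ costs more than $\alpha\cdot\opt$. Distances inside $R$ stay equal to $M$. If $Y$ meets both $R$ and $V$, lower the pairs inside $Y\cap V$ to $\min d$ and raise the pairs that meet $V\setminus Y$ to $\max d$. If $Y\subseteq V$ splits into two parts with only long pairs between them, lower those pairs to $M^2$, lower the pairs within the parts to $\min d$, and raise the rest to $\max d$. In both cases $Y$ costs at least $M^{2p}$, whereas $R$ costs less than $n^2M^p$. If $Y\subseteq R$ and there is a short $n'$-clique, raise its pairs to $1$ and the rest to $\max d$. Then $Y$ costs at least $M^p$, whereas the clique costs less than $n^2$.

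For the third assertion, let $d$ select the given graph on $Y$. Let $J$ be the enlarged graph and $z$ the vertex to be deleted. Choose an admissible $\tilde d$ whose short pairs are exactly the edges of $J$, with the following values on the vertices of $J$. Edges at $z$ have length $a_2$ and other edges have length $a_1<a_2$. Non-edges at $z$ have length $b_2$ and other non-edges have length $b_1<b_2$. Taking $a_2$ close to $0$ and $b_2$ close to $M^2$ ensures $\tilde d\le d$ inside $Y$.

By Lemma~\ref{lm:sym}(2), $Z=F(\tilde d)$ is not contained in $R$. So it is connected by short pairs, and it consists of all vertices of $J$ but one, say $v$. Suppose that $v\ne z$. In $Z\setminus\{z\}$, the vertex $v$ has at least as many neighbors as $z$ does. Hence some involution $\iota$ of this set maps the neighbors of $z$ to neighbors of $v$. Then $\tilde d(v,x)<\tilde d(z,\iota x)$ for all $x$, contrary to Lemma~\ref{lm:sym}(3). So $v=z$.
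\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t=\lfloor c/24\rfloor\ge n'/50$. We claim that every selected graph has more than $t^2/8$ edges. Suppose that one does not. Then each of its subgraphs has a vertex of degree at most $t/2$. Call its $c$ vertices \emph{old}. Choose $2t$ sets of $3t$ old vertices each, so that every old vertex is in at most $\lceil6t^2/c\rceil\le t/2$ sets.

Apply Lemma~\ref{lm:selected}(3) $c$ times, reusing the names of deleted vertices as needed. Join the $j$-th new vertex to the earlier new vertices of the same parity. If $j\le2t$, also join it to the surviving members of the $j$-th set. In each step some old vertex has degree at most $t$. Every new vertex has degree at least $t$. Indeed, through step $2t+1$ each of the first $2t$ new vertices retains $t$ old neighbors, and in all other cases a new vertex has $t$ new neighbors. So we can always delete an old vertex. We end with a selected graph that consists of two disjoint cliques, contrary to Lemma~\ref{lm:selected}(2). This proves the claim.

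Given a graph, let $V$ be its vertex set together with an isolated vertex. Run $F$ on the admissible function with value $1$ on edges and $2M^2$ on non-edges. If there is an $n'$-clique, the output lies in $V$. If every $n'$ vertices span at most $(n')^2/20000\le t^2/8$ edges, it lies in $R$.
\end{proof}

\end{document}
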